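# A Strongly Polynomial Algorithm for Traffic Equilibrium with Well-Conditioned Asymmetric Affine Costs

Claude

*Autonomous unpublished manuscript*

*We study fixed-demand traffic equilibrium with any number of origin-destination pairs and with link costs that may interact asymmetrically. Suppose the costs are affine and monotone, and their Jacobian has condition number κ relative to some nonnegative diagonal matrix. We compute an exact equilibrium with $m^{O(1)}\log 2\kappa$ arithmetic operations, where m is the size of the network problem. The bound does not otherwise depend on the demands, slopes or interaction coefficients. A more general form of the result gives a strongly polynomial algorithm for every Jacobian that is diagonally dominant by rows and by columns. For nonlinear costs with a uniformly positive definite Lipschitz Jacobian, accuracy ε takes $O(\log\log 1/\varepsilon)$ operations, with a constant polynomial in m and in the logarithm of a condition number. For polynomial costs of this kind, with the modulus of monotonicity given, deciding whether a link is used is polynomial-time equivalent to testing the sign of an arithmetic circuit.*

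## THE MODEL

Consider a directed network with a demand $d_w$ for each origin-destination pair $w$. Let $x$ list the flow of each pair on each link, together with slack variables for the bounds $x^w_a\le d_w$. The feasible flows and link loads form the sets

$$X=\{x\ge0: Ax=b\},\qquad K=\{Ex:x\in X\}. \tag{1}$$

We use only that $A$ and $E$ have entries in $\{0,\pm1\}$ and that $X$ is nonempty and bounded. Several modes and link capacities are therefore allowed. Let $m\ge2$ bound the numbers of rows and columns of $A$ and $E$.

Following Smith [20] and Dafermos [8], an equilibrium for a cost function $c$ is a load pattern $\bar f\in K$ with

$$c(\bar f)\cdot(f-\bar f)\ge0\qquad\text{for all } f\in K. \tag{2}$$

If the costs are positive, a solution of (2) carries no circulating flow and is an equilibrium in the usual path formulation.

Dafermos solved (2) for strongly monotone costs by an infinite sequence of symmetric problems with a fixed matrix $G$, typically diagonal. The convergence is linear, at a rate determined by how well $G$ matches the Jacobian. She suggested that updating $G$ might give quadratic convergence. We ask whether a good match with a diagonal matrix already makes the asymmetric problem exactly solvable, in a number of operations governed by the network.

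An algorithm is *strongly polynomial* if it uses $m^{O(1)}$ operations $+,-,\times,\div$ and comparisons, and if on rational input all its numbers have polynomial length. Tardos [21] gave such an algorithm for constant costs. For affine costs $c(f)=Jf+h$ with $J$ nonnegative and diagonal, Végh [23] treated one commodity, and Cui, Li and Miao [6] recently treated any number. When links interact, the bounds of Granot and Skorin-Kapov [12] for quadratic programs and of Kojima, Mizuno and Yoshise [17] for monotone complementarity problems grow with the number of digits in $J$. Pang and Chandrasekaran [18] avoid this dependence for strictly diagonally dominant complementarity problems, but those problems have no flow conservation constraints.

Write $|v|_G=(v\cdot Gv)^{1/2}$. For $\kappa\ge1$, say that $J$ is *κ-comparable* with a symmetric positive semidefinite matrix $G$ if

$$v\cdot Jv\ge|v|_G^2,\qquad y\cdot Jv\le\kappa\,|y|_G|v|_G\qquad\text{for all }y,v. \tag{3}$$

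Call $J$ *κ-conditioned* if (3) holds for some

$$G=\sum_k g_k\,p_kp_k^T,\qquad g_k\ge0,\quad p_k\text{ with entries in }\{0,\pm1\}. \tag{4}$$

Every nonnegative diagonal matrix has this form. The weights $g_k$ may differ by arbitrary factors or vanish.

Our main result, Theorem 2, computes an exact equilibrium for every κ-conditioned $J$ in $m^{O(1)}\log2\kappa$ operations. The algorithm needs neither $G$ nor κ. To our knowledge the result is new even for symmetric nondiagonal $J$. Dropping the conditioning hypothesis would give a strongly polynomial algorithm for linear programming.

The theorem also bears on quadratic convergence. Josephy's Newton method [15] converges quadratically, but each step is an asymmetric affine problem. A solver whose work grows with the number of digits loses this advantage. Theorems 3 and 4 recover it and give the nonlinear results stated in the abstract.

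Our method follows the central path. That this path can consist of few long regular stretches was discovered for linear programming by Vavasis and Ye [22]. Our description of it adapts the max central path of Allamigeon et al. [1]; see [7] for control of bit lengths in that setting. Two things are added here. First, the orders of magnitude along an asymmetric path can be read from its endpoint and from $G$. Second, each long stretch can be crossed by one shortest path computation, which also keeps the numbers short. The polynomials involved have high degree, and we make no claim of practical speed.

## THE SHAPE OF THE CENTRAL PATH

We first study the complementarity problem

$$x\ge0,\qquad s=Nx+q\ge0,\qquad x\cdot s=0, \tag{5}$$

where $N$ is an $n\times n$ positive definite matrix, not necessarily symmetric. It has a unique solution $(x^*,s^*)$ [5]. Assume that $N$ is κ-comparable with

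$$H=\sum_{k=1}^M g_k\,p_kp_k^T,\qquad g_k>0,\quad p_k\in\mathbb Z^n. \tag{6}$$

Then $H$ is positive definite, so $M\ge n$. Let $\Delta\ge1$ bound the absolute values of all minors of the matrix with rows $p_k$, and put

$$\Gamma=12\kappa M^2\Delta .$$

Write $z=(x,s)$, with coordinates indexed by $\mathcal I=\{1,\dots,2n\}$. Let $i'$ be the index complementary to $i$, and let $\mathcal A=\{z:s=Nx+q\}$. Products and quotients of vectors are taken coordinatewise, and $|\cdot|$ is the Euclidean norm.

A *gauge of level* $t>0$ is a positive vector $w=(w_x,w_s)$ with $w_iw_{i'}=t^2$ for all $i$. Its *defect* is

$$\delta(w)=\min_{z\in\mathcal A}|z/w-\mathbf 1|.$$

The gauges of defect zero form the central path. Working with gauges instead of feasible points is the viewpoint of log-domain methods [19].

**LEMMA 1.** *There are gauges $u(t)$ of level $t$, for $t>0$, with the following properties.*

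*(i) Every gauge $w$ of level $t$ with $\delta(w)\le1/2$ satisfies $\Gamma^{-1}\le w_i/u_i(t)\le\Gamma$ for all $i$.*

*(ii) The half-line $t>0$ splits into at most $2M^2$ intervals, on each of which every $u_i(t)$ is a monomial $a_it^{e_i}$ with $e_i\in\{0,1,2\}$.*

*Proof.* Define the polytope

$$P_t=\{v:\ -v_j\le x_j^*,\ \ s_j^*v_j\le t^2,\ \ |p_k\cdot v|\le t/\sqrt{g_k}\ \text{ for all }j,k\},$$

and let $\mu_j(t)=\max\{v_j:v\in P_t\}$. Small multiples of the $j$th unit vector lie in $P_t$, so $\mu_j(t)>0$.

Let $w$ be as in (i). Choose $z=(x,s)\in\mathcal A$ with $w/2\le z\le3w/2$, and put $v=x-x^*$. Since $Nv=s-s^*$,

$$v\cdot Nv+s^*\cdot x+x^*\cdot s=x\cdot s\le3nt^2. \tag{7}$$

The three terms on the left are nonnegative. Hence $|v|_H^2\le3nt^2$ and $s_j^*v_j=s_j^*x_j\le3nt^2$. It follows that $v/(3n)\in P_t$, and so

$$w_j\le2x_j\le2x_j^*+6n\,\mu_j(t). \tag{8}$$

Conversely, let $y\in P_t$. Then $x^*+y\ge0$ and $|y|_H\le\sqrt M\,t$. By (3) and (7),

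$$s\cdot(x^*+y)=s\cdot x^*+s^*\cdot y+y\cdot Nv\le\big(4n+\kappa\sqrt{3nM}\big)t^2\le6\kappa Mt^2 .$$

Since $s_j\ge t^2/(2w_j)$, we obtain

$$x_j^*+\mu_j(t)\le12\kappa M\,w_j. \tag{9}$$

It remains to estimate $\mu_j$. Write $P_t=\{v:C_l\cdot v\le r_l(t)\text{ for all }l\}$. Up to sign, each $C_l$ is a unit vector or some $p_k$. Each $r_l(t)$ is one of

$$x_j^*,\qquad t/\sqrt{g_k},\qquad t^2/s_j^*\quad(s_j^*>0). \tag{10}$$

The coordinate hyperplanes and the hyperplanes $p_k^\perp$ divide $\mathbb R^n$ into pointed cones. By Cramer's rule, each extreme ray of these cones is generated by an integer vector $y$ with $|y_j|\le\Delta$ and $|p_k\cdot y|\le\Delta$ for all $j,k$. Let $Y$ be the finite set of these generators, and put

$$\varphi_y(t)=\min_{l:\,C_l\cdot y>0}r_l(t),\qquad \psi_j(t)=\max_{y\in Y,\ y_j>0}\varphi_y(t).$$

The minimum is over a nonempty set because the $p_k$ span $\mathbb R^n$.

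The largest θ with $\theta y\in P_t$ lies between $\varphi_y/\Delta$ and $\varphi_y$. Thus $\mu_j\ge\psi_j/\Delta$. Next, any $v\in P_t$ is a sum of at most $n$ nonnegative multiples of generators of one cone. No $C_l$ changes sign on that cone, and $r_l\ge0$, so every summand lies in $P_t$. Therefore

$$\psi_j/\Delta\le\mu_j\le n\Delta\,\psi_j. \tag{11}$$

For $j\le n$, set $u_j=\max(x_j^*,\psi_j)$ and $u_{j'}=t^2/u_j$. Statement (i) follows from (8), (9) and (11).

Because $x_j^*s_j^*=0$, the list (10) has at most $n+M\le2M$ nonzero members. Two distinct members agree for at most one $t>0$. Between consecutive crossings their order is fixed, so each $u_j$ coincides with one of them. This proves (ii). ∎

We also need the usual estimate for a Newton step, in a form suited to gauges.

**LEMMA 2.** *For every gauge $w$ there is a unique $d\in\mathbb R^n$ with $(w_x(\mathbf 1+d),\,w_s(\mathbf 1-d))\in\mathcal A$. It satisfies $|d|\le\delta(w)$.*

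*Proof.* With $\Xi=\operatorname{diag}(w_x/t)$, the condition reads

$$(I+\Xi N\Xi)(\mathbf 1+d)=2\cdot\mathbf 1-\Xi q/t, \tag{12}$$

which has a unique solution. Let $(w_x(\mathbf 1+y),w_s(\mathbf 1+v))$ be any point of $\mathcal A$. Monotonicity of $N$ gives $(d-y)\cdot(-d-v)\ge0$, that is, $|d-\tfrac12(y-v)|\le\tfrac12|y+v|$. Hence

$$|d|\le\tfrac12|y-v|+\tfrac12|y+v|\le(|y|^2+|v|^2)^{1/2}.\qquad∎$$

## THE ALGORITHM

Index the columns of $[\,q\ \ N\ \ {-I}\,]$ by $\{0\}\cup\mathcal I$. A *basis* is a set $\beta\subset\mathcal I$ of $n$ independent columns. It describes $\mathcal A$ by a tableau

$$z_i=T_{i0}+\sum_{j\in\mathcal I\setminus\beta}T_{ij}z_j,\qquad i\in\beta .$$

For a gauge $w$, put $w_0=1$ and define the *scaled entries* $T_{ij}(w)=T_{ij}w_j/w_i$.

For any set γ of $n$ columns, possibly containing column 0, let $\operatorname{vol}_w(\gamma)$ be the absolute value of its determinant times $\prod_{i\in\gamma}w_i$. Then $\operatorname{vol}_w(\gamma)/\operatorname{vol}_w(\beta)$ is the absolute value of a minor of the scaled tableau. In particular, exchanging $i$ for $j$ multiplies the volume by $|T_{ij}(w)|$.

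Let $\eta=1/(1000n^2)$. The algorithm maintains a gauge and a basis such that

$$\delta(w)\le0.1,\qquad |T_{ij}(w)|\le3\quad(j\ne0). \tag{13}$$

It stores only the squares of $t$ and of the $w_i$, and never takes a square root. It makes an *ascent* with an auxiliary vector $q^0$ in place of $q$, and then a *descent* with the true $q$. Both repeat the following iteration.

*Step 1.* Multiply $w$ by $1+1/(20n)$ in the ascent. Divide it by this number in the descent.

*Step 2.* Approximate the vector $d$ of Lemma 2 by $\tilde d$, with error at most η in each coordinate. Replace $w$ by $(w_x(\mathbf 1+\tilde d),\,w_s/(\mathbf 1+\tilde d))$.

*Step 3.* While some $|T_{ij}(w)|>2$ with $j\ne0$, exchange $i$ for $j$ (compare [16]).

*Step 4.* For each nonzero entry, including those of column 0, find the integer $k_{ij}$ with $k_{ij}\eta\le|T_{ij}(w)|<(k_{ij}+1)\eta$. The *cell* of $w$ is the set of gauges $\hat w$ such that

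$$k_{ij}\eta\le|T_{ij}(\hat w)|\le(k_{ij}+1)\eta \tag{14}$$

for all these entries. Replace $w$ by a gauge of the cell of greatest level in the ascent, or of least level in the descent. If there is none, the phase ends.

We check that an iteration preserves (13) and can be carried out by rational operations.

After Step 1 the defect is at most $0.105+\sqrt{2n}/(20n)<0.2$, so $|d|<0.2$. Put $\xi_i=w_i/t$ and $Q=(\Xi^{-2}+N)^{-1}$. By (12),

$$1+d_i=\sum_{j=1}^n\frac{2Q_{ij}}{\xi_i\xi_j}-\frac{(Qq)_i}{t\,\xi_i}.$$

The sign and the square of each of these $n+1$ terms can be computed from the stored numbers. The first $n$ terms are at most 2 in absolute value, since $\|(I+\Xi N\Xi)^{-1}\|\le1$. The last is therefore $O(n)$. Bisection on each term yields $\tilde d$, with coordinates of $O(\log 2n)$ bits.

The relative errors of the point of Lemma 2 against the new gauge are $(d_i-\tilde d_i)/(1+\tilde d_i)$ and $-d_i^2+(1-d_i)(\tilde d_i-d_i)$. Hence $\delta(w)\le0.05$ after Step 2.

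At this stage the scaled entries with $j\ne0$ are at most 6 in absolute value. No basis has more than $(6n)^n$ times the current volume, and each exchange at least doubles the volume. Step 3 therefore makes $O(n\log2n)$ exchanges. Afterwards,

$$|T_{ij}(w)|\le2\quad(j\neq0),\qquad |T_{i0}(w)|\le1.05(1+2n)\le4n. \tag{15}$$

The second bound comes from substituting a point $z\in\mathcal A$ with $|z/w-\mathbf 1|\le0.05$ into the tableau. So the $k_{ij}$ can also be found by bisection.

Finally, let $\hat w$ lie in the cell. Define $\hat z\in\mathcal A$ by $\hat z_j/\hat w_j=z_j/w_j$ for nonbasic $j$. Scaled entries keep their signs and change by at most η, so each basic ratio changes by at most $3n\eta$. Thus

$$\delta(\hat w)\le0.06\quad\text{throughout the cell}, \tag{16}$$

and (13) is preserved.

**LEMMA 3.** *Step 4 takes $O(n^3)$ operations. If the descent ends, Step 4 identifies the support of $x^*$. If the ascent ends, the cell contains $\lambda w$ for every $\lambda\ge1$.*

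*Proof.* We use the doubling construction for inequalities in two variables [13]. For a gauge $\hat w$ of level $\hat t$, put $\xi_i=\hat w_i/\hat t$ for $i\in\mathcal I$, and put $\xi_0=1/\hat t$, $\xi_{0'}=\hat t$. Gauges then correspond to positive vectors on $\mathcal I\cup\{0,0'\}$ with $\xi_i\xi_{i'}=1$.

Every nontrivial inequality in (14) has the form $\xi_j\le a\xi_i$ with $a>0$. Represent it by two arcs, $i\to j$ and $j'\to i'$, both with multiplier $a$. The cell is nonempty, so no cycle has product less than 1. Let $\ell(i,j)$ be the least product along a path from $i$ to $j$, with $\ell(i,i)=1$ and with value ∞ if there is no path. The Floyd–Warshall algorithm computes these numbers in $O(n^3)$ operations.

Consider the descent. Every gauge of the cell satisfies $\hat t^{-2}=\xi_0/\xi_{0'}\le\ell(0',0)$.

Suppose $\ell(0',0)<\infty$. Put

$$\omega_j=\min_i\ell(i,j),\qquad R=\max_{j\in\{0,0'\}}\frac{\ell(0',j)}{\omega_j},\qquad \pi_j=\min\{\ell(0',j),\,R\omega_j\}.$$

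Then $\pi_j\le a\pi_i$ on every arc, $\pi_{0'}=1$, and $\pi_0=\ell(0',0)$. Define

$$\xi_i^2=\pi_i/\pi_{i'}. \tag{17}$$

On an arc $i\to j$ we have $\xi_j^2/\xi_i^2=(\pi_j/\pi_i)(\pi_{i'}/\pi_{j'})\le a^2$. So (17) is a gauge of the cell, and it attains the least level.

Suppose $\ell(0',0)=\infty$. Let $U$ be the set of nodes reachable from $0'$, and $U'=\{i':i\in U\}$. These sets are disjoint: paths from $0'$ to both $i$ and $i'$ would give a path from $0'$ through $i$ to $0$. No arc leaves $U$ and none enters $U'$. For $0<\tau\le1$ we may therefore start from the current gauge, multiply ξ by τ on $U$ and by $1/\tau$ on $U'$, and remain in the cell. This multiplies $w_i$ by $\tau^2$ on $U$, by 1 on $U'$, and by τ elsewhere.

Let $\tau\to0$. The points of $\mathcal A$ provided by (16) have a nonnegative limit point with support exactly $U'\cap\mathcal I$. This set contains no complementary pair, so the limit point is $(x^*,s^*)$.

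For the ascent, exchange the roles of $0$ and $0'$. In the infinite case we obtain gauges of the cell with levels $\hat t\to\infty$ and with $\xi_i\to\infty$ on $U'$. The points provided by (16) satisfy $x\cdot(Nx+q^0)\le3n\hat t^2$. Positive definiteness gives $|x|+|s|=O(\hat t)$, so $\xi_i$ stays bounded for $i\in\mathcal I$. Hence $U=\{0\}$, and these gauges are the multiples $w/\tau$. ∎

We can now specify how the phases begin and end. Divide $N$ and $q$ by $\sum|N_{ij}|$, which leaves $x^*$, κ and Δ unchanged. Start the ascent with $q^0=\mathbf 1-N\mathbf 1$, with $w=\mathbf 1$, and with the basis of $s$-variables. Then (13) holds.

When the ascent ends, replace $w$ by $\lambda w$, where

$$\lambda^2=1+10^4\,|(q-q^0)/w_s|^2 .$$

Changing $q^0$ to $q$ now adds at most $0.01$ to the defect. By Lemma 3 and (16), condition (13) holds for the descent. When the descent ends we know the support $S$ of $x^*$, and we return $x_S^*=-N_{SS}^{-1}q_S$.

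**LEMMA 4.** *Each phase ends after $O(M^2n^3\log\Gamma)$ iterations.*

*Proof.* Take $u(t)$ from Lemma 1 for the constant vector of the phase, and put

$$V(t)=\max_\gamma\operatorname{vol}_{u(t)}(\gamma),$$

where γ ranges over all sets of $n$ columns, column 0 included. On an interval of Lemma 1, $V$ is a maximum of monomials with exponents in $\{0,\dots,2n\}$. So the half-line splits into $O(M^2n)$ intervals on which $V$ and all the $u_i$ are monomials. Put

$$\Theta=(2n\Gamma)^{2n},\qquad\Lambda=2\Gamma^2\Theta/\eta .$$

For such an interval with ends $t_1<t_2$, its *core* is the set of positive τ with $\Lambda t_1\le\tau\le t_2/\Lambda$. We allow $t_1=0$ and $t_2=\infty$.

We claim that if Step 4 starts at a level $t$ in a core, then the cell contains gauges of every level in that core.

By (15), the minors of the scaled tableau are at most $(2n)^{2n}$ in absolute value. Lemma 1(i) then gives $V(t)\le\Theta\operatorname{vol}_{u(t)}(\beta)$. On the interval, the ratio $V(\tau)/\operatorname{vol}_{u(\tau)}(\beta)$ is a monomial with integer exponent, and it is at least 1. If the exponent were nonzero, the ratio would be at most $\Theta/\Lambda<1$ at one of $\Lambda t$ and $t/\Lambda$. So the ratio is constant. Consequently, on the whole interval,

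$$|T_{ij}(u(\tau))|=\frac{\operatorname{vol}_{u(\tau)}(\beta-i+j)}{\operatorname{vol}_{u(\tau)}(\beta)}\le\Theta. \tag{18}$$

The left side is a monomial with exponent $e_j-e_i$, where $e_0=0$. If $e_i\ne e_j$, it is therefore at most $\Theta/\Lambda$ on the core.

Consider the gauge $w(\tau)=w\,u(\tau)/u(t)$, which has level τ. If $e_i=e_j$, then $T_{ij}(w(\tau))=T_{ij}(w)$. If $e_i\ne e_j$, then

$$|T_{ij}(w(\tau))|\le\Gamma^2\Theta/\Lambda<\eta$$

throughout the core, and taking $\tau=t$ shows that $k_{ij}=0$. Thus $w(\tau)$ satisfies (14), which proves the claim.

The level moves in one direction during a phase, and Step 1 changes its logarithm by at least $1/(21n)$. By the claim, Step 4 starts at most once in each core. Outside the cores, $\log t$ ranges over $O(M^2n)$ intervals, each of length at most $\log\Lambda=O(n\log\Gamma)$. The bound follows. ∎

**THEOREM 1.** *Let $N$ be positive definite and κ-comparable with a matrix (6). Given only $N$ and $q$, the algorithm solves (5) exactly with $O(M^2n^6\log(2n)\log\Gamma)$ operations. Every number it computes is the value at $(N,q)$ of a quotient of integer polynomials whose degrees and coefficient lengths are bounded by a polynomial in $n$.*

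*Proof.* An iteration costs $O(n^3\log2n)$ operations, so the first statement follows from Lemmas 3 and 4.

Tableau entries are quotients of minors of the data. By (17), each stored square after Step 4 is a product of $O(n)$ factors. Up to sign, each factor is a tableau entry, its reciprocal, or a rational number of $O(\log2n)$ bits. The previous gauge enters only through β and the integers $k_{ij}$, so no growth is passed from one iteration to the next.

Within an iteration we form from these numbers only quotients of minors, products along paths, and sums of $O(n)$ terms, nested to a bounded depth. The same holds for the initialization, the single change of phase, and the final linear system. ∎

## EXACT EQUILIBRIA FOR AFFINE COSTS

**THEOREM 2.** *Let $K$ be as in (1), and let $c(f)=Jf+h$ with $J$ κ-conditioned. An equilibrium $\bar f$, and flows $\bar x\in X$ inducing it, can be computed exactly with $m^{O(1)}\log2\kappa$ operations. The data $J,h,b$ may be arbitrary real numbers. For rational data, all numbers computed have length polynomial in that of the input.*

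*Proof.* For $\epsilon>0$, consider (5) with

$$N_\epsilon=E^TJE+\epsilon^{-1}A^TA+\epsilon I,\qquad q_\epsilon=E^Th-\epsilon^{-1}A^Tb .$$

The matrix $N_\epsilon$ is positive definite and κ-comparable with $E^TGE+\epsilon^{-1}A^TA+\epsilon I$. By Carathéodory's theorem, (4) needs at most $m^2$ terms. The comparison matrix thus has the form (6), built from the vectors $E^Tp_k$, the rows of $A$ and the unit vectors. We may take $M\le3m^2$ and $\Delta\le m^{2m}$. Since ε affects only the weights, the bound of Theorem 1 is $m^{O(1)}\log2\kappa$ uniformly in ε.

Let $x_\epsilon$ be the solution, and write $F(x)=E^Tc(Ex)$. For $y\in X$, we have $(N_\epsilon x_\epsilon+q_\epsilon)\cdot(y-x_\epsilon)\ge0$. Together with monotonicity, this gives

$$\epsilon^{-1}|Ax_\epsilon-b|^2\le(F(x_\epsilon)+\epsilon x_\epsilon)\cdot(y-x_\epsilon)\le(F(y)+\epsilon y)\cdot(y-x_\epsilon). \tag{19}$$

Because $X$ is nonempty and bounded, $|Ax|/|x|$ is bounded away from zero on the nonnegative orthant. The outer inequality in (19) shows that $x_\epsilon$ stays bounded and that $Ax_\epsilon\to b$ as $\epsilon\to0$. By the first inequality, any limit point $\bar x$ satisfies $F(\bar x)\cdot(y-\bar x)\ge0$ on $X$. Hence $E\bar x$ is an equilibrium.

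To compute the limit, run the algorithm over the field of rational functions of ε, ordered by sign at small positive ε. Every finite part of this run agrees with the real run for all sufficiently small ε. The run therefore obeys the same bound, and its output equals $x_\epsilon$ for small ε. This rational function is bounded near zero, and its value at zero is $\bar x$.

By Theorem 1, all functions that occur have degree $m^{O(1)}$ in lowest terms. We reduce each by Euclid's algorithm and read its sign from its lowest nonzero coefficients. One field operation thus costs $m^{O(1)}$ ordinary operations. For rational data, Theorem 1 and the standard bounds for factors and monic remainder sequences [11, Chapter 6] show that all coefficients have polynomial length. ∎

Dafermos motivated her hypothesis by the expectation that a link's cost depends mainly on its own load. Two precise forms of this expectation suffice here.

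**COROLLARY.** *An exact equilibrium for $c(f)=Jf+h$ can be computed in strongly polynomial time in each of the following cases.*

*(a) For every link $a$, both $J_{aa}\ge\sum_{b\ne a}|J_{ab}|$ and $J_{aa}\ge\sum_{b\ne a}|J_{ba}|$.*

*(b) The entries of $J$ are nonnegative, and $v\cdot Jv\ge\gamma\sum_aJ_{aa}v_a^2$ for all $v$, where $0<\gamma\le1$ and $\log(1/\gamma)$ is bounded by a fixed polynomial in $m$.*

*Proof.* In case (a), Appendix I gives $\kappa\le4m+2$. In case (b), for $a\neq b$ we have $0\le J_{ab}\le J_{ab}+J_{ba}\le2\sqrt{J_{aa}J_{bb}}$. So (3) holds with $G=\gamma\operatorname{diag}(J_{aa})$ and $\kappa=2m/\gamma$. ∎

Monotonicity alone would include linear programming. That problem reduces in strongly polynomial time to bounded feasibility problems [9], which we may write as $Cy=d$, $0\le y\le\mathbf 1$. Send one unit through a chain of pairs of parallel links, with loads $y_k$ and $1-y_k$ on the $k$th pair. Splitting $C$ into its positive and negative parts gives $Cy-d=Pf-d'$ with $P$ nonnegative. Take the costs $P^T(Pf-d')$, plus a common constant that makes them positive. They are monotone with nonnegative Jacobian, and their equilibria minimize $|Cy-d|$.

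## NONLINEAR COSTS

Let $c$ be continuously differentiable near $K$, with Jacobian $\partial c$. Suppose we are given positive numbers $\alpha,L_1,L_2,D$ such that, for all $f,\hat f\in K$ and all $v$,

$$v\cdot\partial c(f)v\ge\alpha|v|^2,\quad\|\partial c(f)\|\le L_1,\quad\|\partial c(f)-\partial c(\hat f)\|\le L_2|f-\hat f|,\quad|f|\le D. \tag{20}$$

This is the setting of [8] with a Lipschitz Jacobian, and the equilibrium $\bar f$ is unique. Costs whose slope vanishes at a feasible load are excluded. Put $\vartheta=2+(L_1+L_2D)/\alpha$.

**THEOREM 3.** *Under (20), for every integer $k\ge1$, a pattern $f\in K$ with $|f-\bar f|\le2^{-2^k}D$ can be computed with*

$$m^{O(1)}(\log\vartheta)(k+\log\vartheta)$$

*operations and evaluations of $c$ and $\partial c$.*

*Proof.* Let Π be Euclidean projection onto $K$, computed by Theorem 2 with $J=I$. Dafermos's map

$$\Phi(f)=\Pi\big(\Pi f-(\alpha/L_1^2)\,c(\Pi f)\big)$$

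has fixed point $\bar f$ and Lipschitz constant at most $(1-\alpha^2/L_1^2)^{1/2}\le1-\sigma$, where $\sigma=1/(2\vartheta^2)$.

We first locate $\bar f$ within $r=D/\vartheta$ by cutting planes, as in [14]. If $|\Phi f-f|\le\sigma r$, then $|f-\bar f|\le r$. Otherwise,

$$(\Phi f-f)\cdot(\bar f-f)\ge\sigma|f-\bar f|^2\ge\frac\sigma4|\Phi f-f|^2\ge\frac{\sigma^2r}4|\Phi f-f| .$$

So the half-space $\{y:(\Phi f-f)\cdot(y-f)\ge0\}$ contains the ball of radius $\sigma^2r/4$ about $\bar f$.

Given a simplex and a cut through its centroid, the method of Yamnitsky and Levin [24] uses polynomially many rational operations to enclose the retained part in a new simplex. The volume falls by a factor $1-\Omega(m^{-2})$. Start with a simplex of diameter $m^{O(1)}D$ containing the ball of radius $2D$ about the origin. The small ball about $\bar f$ survives every cut, so some centroid $f$ passes the test within $m^{O(1)}\log\vartheta$ steps. Put $f^0=\Pi f$.

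Now apply Josephy's method [15]. Let $f^{i+1}$ be the exact equilibrium for the affine cost $c(f^i)+\partial c(f^i)(f-f^i)$. Its Jacobian is ϑ-comparable with $\alpha I$, so each step takes $m^{O(1)}\log\vartheta$ operations. Adding the variational inequalities for $f^{i+1}$ and $\bar f$ gives

$$\alpha|f^{i+1}-\bar f|\le|c(\bar f)-c(f^i)-\partial c(f^i)(\bar f-f^i)|\le\tfrac12L_2|f^i-\bar f|^2 .$$

The numbers $\varepsilon_i=\vartheta|f^i-\bar f|/(2D)$ thus satisfy $\varepsilon_0\le1/2$ and $\varepsilon_{i+1}\le\varepsilon_i^2$. Return $f^k$. ∎

The dependence on $k$ is optimal. With unit demand on two parallel links of costs $f_1+f_1^2$ and $f_2$, the equilibrium has $f_1=\sqrt2-1$. Starting from fixed rational numbers, $j$ operations produce numbers of $2^{O(j)}$ bits. By Liouville's inequality their error is at least $2^{-2^{O(j)}}$.

For polynomial costs, Theorem 3 is accurate enough to answer exact questions. The problem PosSLP [2] asks whether the integer computed from the constant 1 by a given sequence of additions, subtractions and multiplications is positive. Newton's method was used to reduce exact questions about branching processes to PosSLP in [10], and we follow that pattern.

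**THEOREM 4.** *Suppose we are given a network with rational demands, polynomial costs with rational coefficients and exponents in unary, and a rational $\alpha>0$ for which the first inequality of (20) is promised. Deciding whether a given link carries flow at equilibrium is equivalent to PosSLP under polynomial-time Turing reductions. Hardness holds for one origin-destination pair and positive quadratic costs whose Jacobian is nonnegative and diagonally dominant by rows and by columns.*

*Proof.* Let $\nu$ be the input length. The coefficients give bounds $L_1,L_2,D$ with $\log\vartheta$ and $\log(2+D)$ polynomial in ν.

The optimality conditions for (2), written with multipliers for $Ax=b$, define the singleton $\{\bar f_a\}$ by an existential formula of polynomial size and degree. Quantifier elimination [3, Chapter 14] defines it by univariate integer polynomials with coefficients of at most $2^{\nu^{O(1)}}$ bits. A singleton must be a root of one of the nonzero polynomials in its definition. Hence either $\bar f_a=0$ or $\bar f_a\ge2^{-2^{p(\nu)}}$, for a fixed polynomial $p$.

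This threshold can be computed by repeated squaring. Theorem 3, with $k$ polynomial in ν, then distinguishes the two cases in polynomially many operations. Store each number as a pair of arithmetic circuits for its numerator and denominator. Each comparison becomes a bounded number of PosSLP queries. The converse reduction is given in Appendix II. ∎

## EXAMPLE

To illustrate Step 4, consider a two-way street with loads $x_1,x_2$ and costs $2x_1+x_2+1$ and $2x_2+1$. The two directions have uncongested bypasses of costs $2+2\sigma$ and $3$, where $\sigma\ne0$ is very small. If the demands are large enough for both bypasses to be used, the equilibrium solves (5) with

$$s_1=2x_1+x_2-1-2\sigma,\qquad s_2=2x_2-2 .$$

The solution is $x^*=(\max(\sigma,0),1)$.

The projection method with $G=I$, step $0<\rho<1/2$ and starting point 0 gives $x_2^k=1-(1-2\rho)^k$. Its next iterate has $x_1>0$ as long as $(1-2\rho)^k>2|\sigma|$, whatever the sign of σ. For $\sigma<0$, it thus needs a number of steps of order at least $\log(1/|\sigma|)$ to empty the first direction.

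On the long stretch $|\sigma|\ll t\ll1$, the central path is, to leading order,

$$(x_1,x_2,s_1,s_2)\approx(t/\sqrt2,\ 1,\ \sqrt2\,t,\ t^2).$$

For the basis $\{s_1,x_2\}$ the scaled tableau is approximately

| | constant | $x_1$ | $s_2$ |
|---|---|---|---|
| $s_1$ | $-\sqrt2\,\sigma/t$ | $1$ | $t/(2\sqrt2)$ |
| $x_2$ | $1$ | $0$ | $t^2/2$ |

Once $t$ is of order η, every entry that depends on $t$ is smaller than η. One execution of Step 4 then reaches a level of order $|\sigma|/\eta$, however small σ is.

## APPENDIX I

We prove that a matrix $J$ as in part (a) of the Corollary is $(4m+2)$-conditioned. This is a signed version of a known estimate for Eulerian Laplacians [4].

Form a weighted digraph with two nodes $\pm a$ for each link and one further node 0. For $a\ne b$ with $J_{ab}\ne0$, put $\varsigma=-\operatorname{sign}J_{ab}$ and add arcs $a\to\varsigma b$ and $-a\to-\varsigma b$ of weight $|J_{ab}|$. Add arcs $\pm a\to0$ of weight $J_{aa}-\sum_{b\ne a}|J_{ab}|$, and arcs $0\to\pm a$ of weight $J_{aa}-\sum_{b\ne a}|J_{ba}|$.

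Each node $\pm a$ has incoming and outgoing weight $J_{aa}$, so node 0 is balanced too. The weights therefore decompose into simple cycles $C$, with weights $\omega_C\ge0$ and lengths at most $2m+1$.

Extend vectors by $v_{-a}=-v_a$ and $v_0=0$. Then

$$2\,y\cdot Jv=\sum_C\omega_C\sum_{(i,j)\in C}y_i(v_i-v_j). \tag{21}$$

Put $\mathcal E_C(v)=\sum_{(i,j)\in C}(v_i-v_j)^2$. For $y=v$, the inner sum in (21) equals $\mathcal E_C(v)/2$. Thus $v\cdot Jv=\frac14\sum_C\omega_C\mathcal E_C(v)$, and $G=(J+J^T)/2$ has the form (4).

The inner sum does not change when a constant is subtracted from $y$ on $C$. Subtracting the value of $y$ at one node bounds it by

$$\sum_{(i,j)\in C}|y_i-y_j|\ \sum_{(i,j)\in C}|v_i-v_j|\le(2m+1)\sqrt{\mathcal E_C(y)\mathcal E_C(v)} .$$

Summing over the cycles and applying Schwarz's inequality gives $y\cdot Jv\le(4m+2)|y|_G|v|_G$.

## APPENDIX II

We reduce PosSLP to the question of Theorem 4. Represent each value in the given computation as a quotient $A/B$ with $B>0$. For a small $\gamma>0$, represent

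- the constant 1 by $(\gamma,\gamma)$,
- a product by $(\gamma A_1A_2,\ \gamma B_1B_2)$,
- a sum or difference by $(\gamma(A_1B_2\pm A_2B_1),\ \gamma B_1B_2)$.

This gives a recursion $y_k=\gamma P_k(y_1,\dots,y_{k-1})$ for $k=1,\dots,R$, in which one variable $y_o$ has the sign of the output. Each $P_k$ has degree at most two. On $[-1,1]^R$ it satisfies $|P_k|\le2$, and its partial derivatives are at most 4 in absolute value. Take $\gamma=1/(64(R+1))$.

Send two units through a chain of $R+1$ pairs of parallel links $a_k,b_k$. Write $y_k=f_{a_k}-1$ and $\Sigma=1+8\gamma\sum_{k\le R}f_{a_k}$. Set

$$\begin{aligned}
c_{b_k}&=f_{b_k}+\Sigma &&(k\le R+1),\\
c_{a_k}&=f_{a_k}+\Sigma-2\gamma P_k(y) &&(k\le R),\\
c_{a_{R+1}}&=f_{a_{R+1}}+\Sigma+2-2\gamma y_o .
\end{aligned}$$

These costs are positive on $K$. Their Jacobian is $I+Z$, where the entries of $Z$ lie in $[0,16\gamma]$. All row and column sums of $Z$ are at most $1/2$. The Jacobian is therefore diagonally dominant by rows and by columns, and (20) holds with $\alpha=1/2$.

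For $k\le R$ we have $c_{a_k}-c_{b_k}=2(y_k-\gamma P_k(y))$. Since $|\gamma P_k|<1$, the equilibrium satisfies the recursion. In the last pair the cost difference is $2(f_{a_{R+1}}-\gamma y_o)$, so $\bar f_{a_{R+1}}=\max(0,\gamma y_o)$. This link is used exactly when the output of the computation is positive.
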